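\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Alternating Diffusion with Resampling:\\ Optimal Zeroth Order Proximal Sampling without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proximal sampling when each iteration may use only a fixed number $M$ of parallel evaluations of the potential.
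Takagi and Nitanda simulate the backward heat flow with Monte Carlo scores.
Under a log-Sobolev inequality and several regularity conditions, they prove contraction in KL divergence up to time-discretization, particle and Monte Carlo errors.
We modify their backward step so that the Monte Carlo points are drawn once and include the current particle.
Under the log-Sobolev inequality alone, the resulting chain contracts at the rate of the ideal proximal sampler up to a single error term, and it has no asymptotic bias.
We control this term without differentiating the density.
If $C$ is the log-Sobolev constant and the supremum of the density over balls of radius $t$ has integral $\alpha$, then KL error $\varepsilon$ is reached from a $W$-warm start in $\tilde O(\kappa)$ rounds and $\tilde O(\alpha W\kappa^2/\varepsilon)$ evaluations, where $\kappa=C/t^2$.
We prove that both bounds are optimal among all algorithms, up to logarithmic factors.
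For uniform distributions on nonconvex bodies, our analysis lowers the best known dimension dependence from $d^3$ to $d^2$, and we show that $d^2$ is optimal.
\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and computational geometry ask for a sample from a density $\pi\propto e^{-f}$ on $\R^d$.
When $f$ is smooth, a log-Sobolev inequality (LSI) is enough for Langevin algorithms to converge quickly \citep{VW19}.
The proximal sampler \citep{LST21} alternates a forward and a backward heat flow, and it converges under an LSI with no smoothness at all \citep{CCSW22}.
Its backward step, however, is an oracle that has to be implemented.

Existing implementations bring regularity assumptions back.
Those that use only values of $f$ cover H\"older gradients \citep{CCDR26}, Lipschitz potentials \citep{Ven26}, log-concave targets \citep{KVZ24,KV26}, and uniform distributions on nonconvex bodies with controlled volume growth \citep{VW26}.
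They are built on rejection sampling.
\citet{TN26} proposed a rejection-free alternative with a fixed budget of parallel evaluations, which simulates the backward flow with Monte Carlo scores.
Their main result is a one-step KL bound with error $O(h/T+1/N+1/M)$, for step size $h$, $T$ substeps, $N$ particles and $M$ Monte Carlo points.
It assumes Lipschitz scores and several moment and density-ratio bounds along the trajectory, and it calls for about $1/\varepsilon$ sequential rounds to reach error $\varepsilon$.
We therefore ask: \emph{can a zeroth-order method with a fixed budget retain the convergence of the ideal proximal sampler for targets that are not even continuous, and how many rounds and evaluations does this take?}

\subsection{Contributions}

We draw the Monte Carlo points once per iteration and add the current particle to them.
The backward dynamics can then be integrated exactly, and the update becomes the multiproposal kernel of \citet{Tje04}.
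The kernel is known; our contribution is its analysis and the matching lower bounds.
\begin{itemize}
\item We prove a one-step KL bound that assumes only an LSI and has the ideal contraction factor $(1+h/C)^{-2}$ (Theorem~\ref{thm:main}). There is no error in $T$ or $N$. The chain converges to $\pi$ for all fixed $h$ and $M$ (Corollary~\ref{cor:conv}).
\item We bound the remaining error by an integral of the density that involves no derivatives (Lemma~\ref{lem:env}). This gives an explicit complexity in which the number of rounds is polylogarithmic in $1/\varepsilon$ (Theorem~\ref{thm:upper}).
\item We show that no algorithm can do with fewer rounds at polynomial width (Theorem~\ref{thm:rounds}), or with fewer evaluations (Theorem~\ref{thm:work}), up to logarithmic factors.
\item For nonconvex bodies, we improve the $\tilde O(d^3)$ bound of \citet{VW26} to $\tilde O(d^2)$ under the same hypotheses, and we prove a matching lower bound (Corollary~\ref{cor:sets}).
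\end{itemize}

\section{Preliminaries}

This section fixes notation and states the two results on which we build.

\subsection{Definitions}

Throughout, $f:\R^d\to(-\infty,\infty]$ is Borel measurable and $\pi\propto e^{-f}$ is a probability density.
For $\rho\ll\pi$, the KL divergence is $H_\pi(\rho)=\int\log\frac{\mathrm d\rho}{\mathrm d\pi}\dd\rho$.
The law $\rho$ is \emph{$W$-warm} if $\rho\le W\pi$.
The target satisfies an LSI with constant $C$ if $\Ent_\pi(g^2)\le 2C\int\|\nabla g\|^2\dd\pi$ for all smooth $g$.
It satisfies a Poincar\'e inequality with constant $C_P$ if $\Var_\pi(g)\le C_P\int\|\nabla g\|^2\dd\pi$, and an LSI implies this with $C_P=C$.
We write $P_s$ for convolution with $\N(0,sI_d)$.
The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of logarithms of the parameters.

\subsection{Proximal Sampling}

Fix $h>0$.
Let $X\sim\pi$ and $Y\mid X\sim\N(X,hI_d)$, so that $Y$ has the positive density $\pi^Y=\pi P_h$.
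By Bayes' rule,
\begin{equation}\label{eq:weight}
\pi^{X|Y=y}(x)=w_y(x)\,\N(x;y,hI_d),\qquad w_y(x)\coloneqq\frac{\pi(x)}{\pi^Y(y)}.
\end{equation}
From $x$, the ideal proximal sampler draws $y\sim\N(x,hI_d)$ and then $x'\sim\pi^{X|Y=y}$.
We denote its kernel by $\K$.

\begin{theorem}[\citealp{CCSW22}, Theorem~3]\label{thm:ideal}
If $\pi$ satisfies an LSI with constant $C$, then $H_\pi(\rho\K)\le(1+h/C)^{-2}H_\pi(\rho)$ for every $\rho$.
\end{theorem}

Appendix~\ref{app:facts} explains why this holds for densities with no regularity.

\subsection{Connections to Diffusion Processes}

The law $\pi^{X|Y=y}$ is that of $Z_h$ in the backward diffusion
\begin{equation}\label{eq:sde}
\mathrm dZ_s=\nabla\log(\pi P_{h-s})(Z_s)\dd s+\mathrm dB_s,\qquad Z_0=y.
\end{equation}
\citet{TN26} take $T$ Euler steps of \eqref{eq:sde}.
At each step they estimate the drift by importance sampling, with $M$ fresh points from a Gaussian mixture built on $N$ particles.
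Their Proposition~1, combined with the forward step, states that for $u\ge1$,
\begin{equation}\label{eq:TN}
H_\pi(\rho_{k+1})\le\frac{H_\pi(\rho_k)}{(1+h/C)^{2-1/(2u^2)}}
+2u^4C\Bigl((1+h/C)^{1/(2u^2)}-1\Bigr)\bigl(\Lambda_1^{(k)}+\Lambda_2^{(k)}\bigr).
\end{equation}
They obtain $\Lambda_1^{(k)}=O(h/T)$ from Lipschitz bounds on the scores in space and time and an entropy bound along the path.
They obtain $\Lambda_2^{(k)}=O(1/N+1/M)$ from bounds on conditional variances, on a density ratio, on two $\chi^2$-divergences, and on moments involving $e^{4f}$.

\section{Proximal Sampling by Resampling}

We also replace $\pi$ in \eqref{eq:sde} by a surrogate, but we choose one for which the diffusion is solvable.

\subsection{Exact Integration of the Surrogate Dynamics}

As $N\to\infty$, the proposal that \citet{TN26} use at the start of \eqref{eq:sde} becomes $\N(y,hI_d)$.
We draw $z_1,\dots,z_M$ from this limit directly, and we let $z_0$ be the particle from which $y$ was generated.
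Our surrogate is the importance-weighted empirical measure
\[
\hat q\propto\sum_{l=0}^M\frac{e^{-f(z_l)}}{\N(z_l;y,hI_d)}\,\delta_{z_l},
\]
and we keep it for the whole backward step.
With $\hat q$ in place of $\pi$, the initial drift in \eqref{eq:sde} is the usual Monte Carlo score $\sum_lc_l(z_l-y)/h$, where $c_l=e^{-f(z_l)}/\sum_je^{-f(z_j)}$.
The solution is a mixture of Brownian bridges that ends at $z_l$ with probability $c_l$.
We can therefore draw the endpoint without discretizing time.

\begin{algorithm}[t]
\caption{Resampled Proximal Sampler}\label{alg}
\begin{algorithmic}[1]
\Require potential $f$, initial point $x_0\sim\rho_0\ll\pi$, step size $h$, width $M$.
\For{$k=0,1,2,\dots$}
\State Draw $y\sim\N(x_k,hI_d)$. \Comment{forward heat flow}
\State Set $z_0\gets x_k$ and draw $z_1,\dots,z_M\sim\N(y,hI_d)$ independently.
\State Evaluate $f(z_1),\dots,f(z_M)$ in parallel.
\State Set $x_{k+1}\gets z_l$ with probability proportional to $e^{-f(z_l)}$, $0\le l\le M$. \Comment{backward flow}
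\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm and Complexity}

Algorithm~\ref{alg} lists the procedure.
We write $\K_M$ for its kernel and $\rho_k$ for the law of $x_k$.
After $f(x_0)$ has been computed, every iteration costs one round of $M$ evaluations.
No gradients, learned models or normalizing constants are used.
Keeping $z_0$ among the candidates makes $\K_M$ reversible with respect to $\pi$ (Lemma~\ref{lem:kernel}).

\section{Theoretical Analysis}

We first give the one-step bound, then derive the complexity, and then show that it is optimal.
All proofs are in Appendix~\ref{app}.

\subsection{One-Step Bound}

The error is measured by how much of the ideal transition the $M$ candidates miss.
For $a\in(0,1]$, define
\[
\Delta_a(x)\coloneqq\E\Bigl(1-\frac{M/a}{M-1+w_y(x)+w_y(x')}\Bigr)_+,\qquad b_a\coloneqq\int\Delta_a\dd\pi,
\]
where $(y,x')$ is one ideal proximal step from $x$.
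Let $\psi(b)\coloneqq b\log(e^2/b)$, which is increasing on $[0,e]$ with $\psi(0)=0$.

\begin{theorem}[Main one-step bound]\label{thm:main}
Let $\pi$ satisfy an LSI with constant $C$, and let $H_\pi(\rho_k)<\infty$.
For all $h>0$, $M\ge1$ and $a\in(0,1]$, Algorithm~\ref{alg} satisfies
\[
H_\pi(\rho_{k+1})\le\lambda_aH_\pi(\rho_k)+a\Lambda^{(k)},\qquad
\lambda_a\coloneqq1-a+\frac{a}{(1+h/C)^2},
\]
where, with $\bar\Delta_k\coloneqq\int\Delta_a\dd\rho_k$,
\[
\Lambda^{(k)}\coloneqq\int\Delta_a\log\frac{\mathrm d\rho_k}{\mathrm d\pi}\dd\rho_k+\bar\Delta_k\log\frac1{\bar\Delta_k}+\bar\Delta_{k+1}.
\]
If $\rho_0$ is $W$-warm, then $\Lambda^{(k)}\le W\psi(b_a)$ for every $k$.
Moreover, with $w\coloneqq w_Y(X)$,
\begin{equation}\label{eq:b}
b_1\le\frac2M\,\E\min\{w,M\},\qquad b_{1/3}\le2\,\Prob(w>M).
\end{equation}
\end{theorem}

For $a=1$ the contraction factor is exactly that of Theorem~\ref{thm:ideal}, whereas \eqref{eq:TN} approaches it only as the coefficient of the error diverges.
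By dominated convergence, $b_1\to0$ as $M\to\infty$ for every target and every step size.
The choice $a=1/3$ costs a constant factor in the number of iterations, and it gives a smaller error when $w$ has light tails.

Iterating the bound gives a guarantee from any start of finite divergence.
For $W\ge3$, let $E_W=\{\mathrm d\rho_0/\mathrm d\pi>W\}$ and put $\mathcal T_W\coloneqq\rho_0(E_W)\,H_\pi(\rho_0(\cdot\mid E_W))$, with $\mathcal T_W=0$ for a $W$-warm start.

\begin{corollary}[Convergence without bias]\label{cor:conv}
Let $\pi$ satisfy an LSI with constant $C$, and let $H_\pi(\rho_0)<\infty$.
For all $k\ge0$, $W\ge3$ and $a\in(0,1]$,
\[
H_\pi(\rho_k)\le\lambda_a^kH_\pi(\rho_0)+(1+C/h)\,W\psi(b_a)+\mathcal T_W,
\]
and $\mathcal T_W\to0$ as $W\to\infty$.
For all fixed $h>0$ and $M\ge1$, the sequence $H_\pi(\rho_k)$ decreases to zero.
\end{corollary}

\subsection{Complexity without Smoothness}

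To make these bounds explicit we need one number that describes the small scales of $\pi$.
For $t>0$, define the \emph{envelope mass}
\[
\alpha_t(\pi)\coloneqq\int_{\R^d}\ \sup_{\|z-x\|<t}\pi(z)\dd x.
\]
It is finite, for example, whenever $\pi(x)\le c(1+\|x\|)^{-d-1}$ for some $c$.
If $\pi$ is uniform on a set, it is the factor by which the volume grows when the set is enlarged by $t$.
It thus extends the volume growth condition of \citet{VW26} to densities, and we need it at one radius only.

\begin{lemma}[Tail of the importance weight]\label{lem:env}
If $A>1$ and $2h\log A\le t^2$, then $\Prob(w>A)\le2\alpha_t(\pi)/A$.
Consequently, if $M\ge3$ and $2h\log M\le t^2$, then $\E\min\{w,M\}\le3\alpha_t(\pi)\log M$.
\end{lemma}

The condition on $h$ does not involve $d$, although the forward step travels a distance of about $\sqrt{hd}$.
The proof uses Gaussian isoperimetry, by which a rare set gains a large factor in measure when it is enlarged by a small multiple of $\sqrt h$.

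For $\kappa,\alpha\ge1$, let $\mathcal F(\kappa,\alpha)$ be the class of densities, in any dimension, that come with known numbers $C$ and $t$ such that
\[
\pi\text{ satisfies an LSI with constant }C,\qquad\alpha_t(\pi)\le\alpha,\qquad C/t^2\le\kappa.
\]

\begin{theorem}[Rounds and evaluations]\label{thm:upper}
Let $\pi\in\mathcal F(\kappa,\alpha)$, let $\rho_0$ be $W$-warm with $W\ge3$, and let $M\ge3$ and $h=t^2/(2\log M)$.
Then
\[
H_\pi(\rho_k)\le\frac{H_\pi(\rho_0)}{(1+h/C)^{2k}}+\frac{36\,\alpha W\kappa\log^3M}{M}.
\]
Let $\varepsilon\in(0,1]$ and $\mathcal L\coloneqq\log(\alpha W\kappa/\varepsilon)$.
For a suitable $M\lesssim\alpha W\kappa\mathcal L^3/\varepsilon$, Algorithm~\ref{alg} reaches $H_\pi(\rho_k)\le\varepsilon$ with
\[
O(\kappa\mathcal L^2)\ \text{ rounds}\qquad\text{and}\qquad O(\alpha W\kappa^2\mathcal L^5/\varepsilon)\ \text{ evaluations.}
\]
\end{theorem}

For comparison, the stated rates in \eqref{eq:TN} call for $T$, $N$ and $M$ of order $1/\varepsilon$.
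This amounts to $\tilde O(1/\varepsilon)$ rounds and $\tilde O(1/\varepsilon^2)$ evaluations for each of the $N$ particles.

\subsection{Optimality}

In the lower bounds, an algorithm may be randomized and may compute without limit.
It knows all the numerical parameters.
In each round it evaluates $f$ at points chosen from its initial draws and the answers of earlier rounds.

\begin{theorem}[Lower bound on rounds]\label{thm:rounds}
Let $\kappa\ge2$ and $M\ge1$.
Suppose that an algorithm receives $M$ independent draws from $\rho_0$ and uses $R$ rounds of $M$ evaluations.
Suppose that its output is within total variation distance $1/40$ of $\pi$, for every uniform distribution $\pi\in\mathcal F(\kappa,17)$ on a compact set and every $24$-warm $\rho_0$.
Then
\[
R+1\gtrsim\kappa/\log^6(\kappa M).
\]
\end{theorem}

By Pinsker's inequality, this applies to every algorithm with KL error at most $10^{-3}$.

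\begin{theorem}[Lower bound on evaluations]\label{thm:work}
There is an absolute constant $c_0$ with the following property.
Let $\alpha\ge9$, $W\ge3$, $\varepsilon\le1/8$ and $\kappa\ge\max\{1,c_0\mathcal L^5\}$.
Suppose that an algorithm receives one draw from $\rho_0$ and makes at most $Q$ evaluations.
Suppose that it has KL error at most $\varepsilon$, for every $\pi\in\mathcal F(\kappa,\alpha)$ and every $W$-warm $\rho_0$.
Then
\[
Q+1\gtrsim\frac{\alpha W\kappa^2}{\varepsilon\,\mathcal L^{10}}.
\]
For $\varepsilon=1/8$, the bound holds with any number of initial draws.
\end{theorem}

Thus one parameter choice in Algorithm~\ref{alg} is optimal in both respects, up to logarithmic factors.
No polynomial width reduces its number of rounds, and no amount of adaptivity reduces its number of evaluations.

\section{Examples}

We specialize the results to smooth potentials, which are the natural setting of \eqref{eq:TN}, and to uniform distributions, for which the moment condition on $e^{4f}$ fails.

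\subsection{Smooth Potentials and Their Perturbations}

\begin{lemma}\label{lem:smooth}
Let $\nabla f$ be $L$-Lipschitz.
Then $\alpha_t(\pi)\le4$ for $t=(2Ld)^{-1/2}$.
If $q\ge1$ and $h\le1/(8q^2Ld)$, then $b_{1/3}\le3M^{-q}$.
\end{lemma}

For smooth potentials, the Monte Carlo error can therefore be made to decay as any power of $M$.
Taking $M=3$ and $q$ a large multiple of $\log(CLdW/\varepsilon)$ in Corollary~\ref{cor:conv} gives KL error $\varepsilon$ from a $W$-warm start with $O(CLd\log^3(CLdW/\varepsilon))$ evaluations.
This order is known for other samplers \citep{CCDR26}; it replaces the polynomial dependence on $1/\varepsilon$ in \eqref{eq:TN}.

Theorem~\ref{thm:upper} also applies after smoothness is destroyed.
Adding to $f$ any measurable function of oscillation $B$ multiplies each of $C$ and $\alpha_t$ by at most $e^B$.
The envelope mass of a mixture is at most the weighted average of the envelope masses of its components.

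\subsection{Uniform Distributions on Bounded Domains}

Let $\pi$ be uniform on a compact body $\X\subset\R^d$, so that an evaluation is a membership query.
Let $\X_s$ be the set of points within distance $s$ of $\X$.
Following \citet{VW26}, we say that $\X$ has $(\alpha_0,\beta_0)$-volume growth if
\[
\vol(\X_s)\le\alpha_0(1+\beta_0s)^d\vol(\X)\qquad\text{for all }s>0.
\]
As they do, we take $\beta_0\ge1/d$ and isoperimetric constants at least one in the upper bounds.
They analyze In-and-Out \citep{KVZ24}, which implements the backward step by rejection and declares failure after a fixed number of trials.
Their Theorem~1 gives R\'enyi error $\varepsilon$ of order $q\ge2$, conditionally on a success event of probability $1-\varepsilon$, with $\tilde O(qW\alpha_0C_P\beta_0^2d^3)$ expected queries.
They point out the gap to the $d^2$ rate for convex bodies.
We close this gap.

\begin{corollary}[Nonconvex bodies]\label{cor:sets}
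Let $\X$ have $(\alpha_0,\beta_0)$-volume growth, and let the start be $W$-warm.
\begin{enumerate}
\item[(i)] Under an LSI with constant $C$, Algorithm~\ref{alg} reaches KL error $\varepsilon$ in $\tilde O(C\beta_0^2d^2)$ rounds. It can be run sequentially with $\tilde O(W\alpha_0C\beta_0^2d^2)$ expected queries, and it never fails.
\item[(ii)] Under a Poincar\'e inequality with constant $C_P$, In-and-Out attains the R\'enyi guarantee above with $\tilde O(qW\alpha_0C_P\beta_0^2d^2)$ expected queries.
\end{enumerate}
Conversely, let $C\beta_0^2\ge16$, and let $d$ exceed a large absolute multiple of $\log(C\beta_0^2dM)$.
\begin{enumerate}
\item[(iii)] Consider the bodies in $\R^d$ with LSI constant $C$ and $(6,\beta_0)$-volume growth. Any algorithm that reaches total variation error $1/40$ on all of them from $24$-warm starts, with $R$ rounds of $M$ queries, has
$R+1\gtrsim C\beta_0^2d^2/\log^6(C\beta_0^2dM)$.
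\end{enumerate}
\end{corollary}

Part (iii) with $M=1$ also bounds the expected number of sequential queries at KL error $10^{-3}$.
Indeed, stopping after $400$ times the worst-case expected cost gives total variation error at most $\sqrt{10^{-3}/2}+1/400<1/40$.

\section{Connections to Other Sampling Methods}

The backward step of Algorithm~\ref{alg} is one step of iterated sampling importance resampling \citep{Tje04,ADH10}.
Its reversibility, and its minorization through Jensen's inequality, are standard \citep{LDM15,ALV18}.
Weak Poincar\'e inequalities compare such kernels with ideal ones in $L^2$ by discarding the event of large weights \citep{ALPW22}; see also \citet{DLSS26} for decompositions involving the proximal sampler.
Theorem~\ref{thm:main} uses the same truncation idea for entropy, and it keeps the ideal contraction factor.

Among zeroth-order samplers, random walk Metropolis needs $\tilde O(CLd)$ evaluations for smooth and $C^{-1}$-strongly convex potentials \citep{ALPW24}.
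\citet{CCDR26} obtain this order in total variation under an LSI from a warm start, and they also treat H\"older gradients.
\citet{Ven26} implements the backward step exactly for Lipschitz potentials at dimension-free cost.
We do not improve these rates on their own classes.
Theorem~\ref{thm:upper} covers targets that need not be continuous, log-concave or uniform, and Theorem~\ref{thm:work} shows that the total cost then becomes quadratic in $\kappa$.

\citet{PZ25} prove that multiproposal chains gain little from parallelism on log-concave targets.
Other parallel schemes can gain polynomial factors when the potential is smooth \citep{GZ25}.
Theorem~\ref{thm:rounds} applies to all algorithms, and it excludes such gains on $\mathcal F(\kappa,17)$.
Its proof combines three known devices: random graphs that look like trees to a querying algorithm \citep{GR02,CCD03}, two-fold lifts \citep{BL06}, and embeddings of graphs into Euclidean space in the style of \citet{HPV89} and \citet{Rub16}.

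\section{Conclusion}

Reusing the Monte Carlo points and keeping the current particle among them removes the bias from diffusion-based proximal sampling.
It also removes the regularity assumptions from the one-step bound.
Under a bound on the envelope mass, the resulting numbers of rounds and evaluations are optimal up to logarithms.

Our results concern the modified update, and they make no claim about the interacting particle system of \citet{TN26}.
The one-step bound holds from any start of finite divergence, but the explicit complexities use a warm start.
We have not tried to optimize the powers of the logarithms.

\begin{thebibliography}{99}\small
\bibitem[Andrieu et~al.(2010)]{ADH10} C.~Andrieu, A.~Doucet, and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 2010.
\bibitem[Andrieu et~al.(2018)]{ALV18} C.~Andrieu, A.~Lee, and M.~Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 2018.
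\bibitem[Andrieu et~al.(2022)]{ALPW22} C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.}, 2022.
\bibitem[Andrieu et~al.(2024)]{ALPW24} C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 2024.
\bibitem[Bakry et~al.(2014)]{BGL14} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bilu and Linial(2006)]{BL06} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
\bibitem[Bobkov(1999)]{Bob99} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 1999.
\bibitem[Borell(1975)]{Bor75} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 1975.
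\bibitem[Chen et~al.(2026)]{CCDR26} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem[Chen et~al.(2022)]{CCSW22} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.
\bibitem[Childs et~al.(2003)]{CCD03} A.~M. Childs, R.~Cleve, E.~Deotto, E.~Farhi, S.~Gutmann, and D.~A. Spielman. Exponential algorithmic speedup by a quantum walk. In \emph{STOC}, 2003.
\bibitem[Davies et~al.(2026)]{DLSS26} E.~Davies, H.~Lee, J.~S. Sandhu, and J.~Shi. Weak Poincar\'e inequalities via approximate stochastic localization: application to sampling the Sherrington--Kirkpatrick model. arXiv:2607.08160, 2026.
\bibitem[Friedman(2008)]{Fri08} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 2008.
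\bibitem[Goldreich and Ron(2002)]{GR02} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 2002.
\bibitem[Grazzi and Zanella(2025)]{GZ25} S.~Grazzi and G.~Zanella. Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762, 2025.
\bibitem[Hirsch et~al.(1989)]{HPV89} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 1989.
\bibitem[Kook and Vempala(2026)]{KV26} Y.~Kook and S.~S. Vempala. A unified complexity bound for logconcave sampling. arXiv:2606.12694, 2026.
\bibitem[Kook et~al.(2024)]{KVZ24} Y.~Kook, S.~S. Vempala, and M.~S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. In \emph{NeurIPS}, 2024.
\bibitem[Lee et~al.(2021)]{LST21} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
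\bibitem[Lindsten et~al.(2015)]{LDM15} F.~Lindsten, R.~Douc, and E.~Moulines. Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Stat.}, 2015.
\bibitem[Pozza and Zanella(2025)]{PZ25} F.~Pozza and G.~Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. \emph{Biometrika}, 2025.
\bibitem[Rubinstein(2016)]{Rub16} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.
\bibitem[Takagi and Nitanda(2026)]{TN26} H.~Takagi and A.~Nitanda. Alternating diffusion for proximal sampling with zeroth order queries. In \emph{ICLR}, 2026. arXiv:2603.19633.
\bibitem[Tierney(1994)]{Tie94} L.~Tierney. Markov chains for exploring posterior distributions. \emph{Ann. Statist.}, 1994.
\bibitem[Tjelmeland(2004)]{Tje04} H.~Tjelmeland. Using all Metropolis--Hastings proposals to estimate mean values. Technical report, NTNU, 2004.
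\bibitem[Vempala and Wibisono(2019)]{VW19} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In \emph{NeurIPS}, 2019.
\bibitem[Vempala and Wibisono(2026)]{VW26} S.~S. Vempala and A.~Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.
\bibitem[Vence-Nogueira(2026)]{Ven26} R.~Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
\end{thebibliography}

\appendix
\section{Proofs and Technical Details}\label{app}

\subsection{Standard Facts}\label{app:facts}

We use the following results.
\begin{enumerate}
\item[(F1)] \emph{Gaussian isoperimetry} \citep{Bor75}. Let $\gamma=\N(y,hI_d)$, and let $\Phi$ be the standard normal distribution function. If $\gamma(E)=\Phi(z)$, then the open $t$-neighborhood $E^t$ of $E$ has $\gamma(E^t)\ge\Phi(z+t/\sqrt h)$.
\item[(F2)] \emph{Stability of the LSI} \citep[Chapter~5]{BGL14}. A product satisfies an LSI with the largest constant of its factors, and a convolution satisfies one with the sum of the constants. Multiplying a density by a function with values in $[r,Br]$ multiplies the constant by at most $B$. Rothaus' lemma states that $\Ent_\pi(g^2)\le\Ent_\pi((g-\E_\pi g)^2)+2\Var_\pi(g)$.
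\item[(F3)] \emph{Convex bodies} \citep{Bob99}. The uniform law on a convex body of diameter $D$ satisfies an LSI with constant $O(D^2)$. For an interval the constant $D^2$ suffices, since this law is a $D$-Lipschitz image of $\N(0,1)$.
\item[(F4)] \emph{Random expanders} \citep{Fri08}. For independent uniform permutations $\sigma_1,\sigma_2$ of $[n]$, the associated $4$-regular graph has second eigenvalue at most $3.5>2\sqrt3$ with probability tending to one. On this event, every $G:[n]\to\R$ with mean $\bar G$ satisfies
$\sum_v(G(v)-\bar G)^2\le2\sum_{i\le2}\sum_v(G(v)-G(\sigma_iv))^2$.
\item[(F5)] \emph{Ergodicity} \citep[Theorem~1]{Tie94}. A $\pi$-invariant, $\pi$-irreducible and aperiodic chain converges to $\pi$ in total variation from $\pi$-almost every point.
\end{enumerate}

To obtain Theorem~\ref{thm:ideal} for an arbitrary density, apply it to the smooth positive densities $\pi P_s$ and $\rho P_s$.
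Their KL divergence is at most $H_\pi(\rho)$, and $\pi P_s$ has LSI constant $C+s$.
As $s\to0$ we have $\pi P_s\to\pi$ in $L^1$, so the conditional law \eqref{eq:weight} converges in total variation for each $y$.
Also $\rho P_{s+h}\to\rho P_h$ in $L^1$.
The law after one step therefore converges to $\rho\K$, and joint lower semicontinuity of the KL divergence gives the claim.

\begin{lemma}[Mixtures]\label{lem:mix}
Let $\pi=\sum_ip_i\nu_i$ be a finite mixture with smallest weight $p_*>0$.
Suppose that every $\nu_i$ has LSI constant $C_0$ and that $\pi$ has Poincar\'e constant $C_P$.
Then $\pi$ has LSI constant $C_0+C_P(1+\frac12\log(1/p_*))$.
\end{lemma}

\begin{proof}
Since $\nu_i\le\pi/p_*$,
\[
\Ent_\pi(g^2)=\sum_ip_i\Ent_{\nu_i}(g^2)+\sum_ip_i\E_{\nu_i}[g^2]\log\frac{\E_{\nu_i}g^2}{\E_\pi g^2}
\le2C_0\E_\pi\|\nabla g\|^2+\log\frac1{p_*}\,\E_\pi g^2.
\]
Apply this to $g-\E_\pi g$, and then use Rothaus' lemma and the Poincar\'e inequality.
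\end{proof}

\subsection{Analysis of One Step}

Call a nonnegative kernel $\mathsf L$ \emph{symmetric} if $\pi(\mathrm dx)\mathsf L(x,\mathrm dx')$ is a symmetric measure.
In that case $\int\mathsf Lg\dd\pi=\int g\,\mathsf L1\dd\pi$.
All kernels below act on the set $\{\pi>0\}$.

\begin{lemma}\label{lem:kernel}
The kernel $\K_M$ is symmetric, and
\[
\K_M(x,\mathrm dx')\ge\int\N(y;x,hI_d)\,\frac{M}{M-1+w_y(x)+w_y(x')}\,\pi^{X|Y=y}(\mathrm dx')\dd y.
\]
\end{lemma}

\begin{proof}
If $z_0\sim\pi$, the joint density of $(y,z_0,\dots,z_M)$ and the selected index $l$ is
\[
\frac{\pi(z_0)\pi(z_l)}{\sum_{j=0}^M\pi(z_j)}\prod_{j=0}^M\N(z_j;y,hI_d).
\]
It is invariant under the exchange of $z_0$ and $z_l$, which proves symmetry.

Given $x$ and $y$, the probability of selecting an index $l\ge1$ with $z_l\in E$ equals
\[
M\,\E\,\frac{\mathbf 1_E(z_1)\,w_y(z_1)}{w_y(x)+w_y(z_1)+\sum_{j=2}^Mw_y(z_j)}.
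\]
Each $w_y(z_j)$ has mean one.
Apply Jensen's inequality in $z_2,\dots,z_M$, and then use \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
\mathsf L(x,\mathrm dx')\coloneqq\int\N(y;x,hI_d)\min\Bigl\{1,\frac{M/a}{M-1+w_y(x)+w_y(x')}\Bigr\}\pi^{X|Y=y}(\mathrm dx')\dd y.
\]
This kernel is symmetric, because $\pi(x)\N(y;x,hI_d)=\pi^Y(y)\pi^{X|Y=y}(x)$.
It satisfies $\mathsf L\le\K$ and $\mathsf L1=1-\Delta_a$.
By Lemma~\ref{lem:kernel}, the remainder $\mathsf S\coloneqq\K_M-a\mathsf L$ is nonnegative and symmetric, with $\mathsf S1=1-a+a\Delta_a$.

Let $g=\mathrm d\rho_k/\mathrm d\pi$ and $\phi(u)=u\log u$.
By symmetry, $\rho_{k+1}$ has relative density $\K_Mg=a\mathsf Lg+\mathsf Sg$.
The log-sum inequality with denominators $a$ and $\mathsf S1$ gives
\begin{align*}
\phi(\K_Mg)&\le a\phi(\mathsf Lg)+\mathsf Sg\,\log\frac{\mathsf Sg}{\mathsf S1}+\K_Mg\,\log(1+a\Delta_a)\\
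&\le a\phi(\mathsf Lg)+\mathsf S\phi(g)+a\Delta_a\K_Mg.
\end{align*}
The second line uses Jensen's inequality, and the middle term is zero where $\mathsf S1=0$.
Integrating against $\pi$,
\begin{equation}\label{eq:step1}
H_\pi(\rho_{k+1})\le a\int\phi(\mathsf Lg)\dd\pi+(1-a)H_\pi(\rho_k)+a\int\Delta_a\log g\dd\rho_k+a\bar\Delta_{k+1}.
\end{equation}

Next let $v=(\K-\mathsf L)g\ge0$, so that $\int v\dd\pi=\bar\Delta_k$.
Since $\phi$ is superadditive on $[0,\infty)$, we have $\phi(\mathsf Lg)\le\phi(\K g)-\phi(v)$.
Jensen's inequality and Theorem~\ref{thm:ideal} then give
\[
\int\phi(\mathsf Lg)\dd\pi\le H_\pi(\rho_k\K)-\phi(\bar\Delta_k)\le\frac{H_\pi(\rho_k)}{(1+h/C)^2}+\bar\Delta_k\log\frac1{\bar\Delta_k}.
\]
Substituting in \eqref{eq:step1} proves the one-step bound.

If $\rho_0\le W\pi$, then $\rho_k\le W\pi$ for all $k$ by invariance, so $\bar\Delta_k\le Wb_a\le W$.
The function $u\mapsto u\log(eW/u)$ increases on $[0,W]$.
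Hence
\[
\Lambda^{(k)}\le\bar\Delta_k\log\frac{eW}{\bar\Delta_k}+Wb_a\le Wb_a\log\frac e{b_a}+Wb_a=W\psi(b_a).
\]

Finally, when $x\sim\pi$, both $w_y(x)$ and $w_y(x')$ have the law of $w$.
For $a=1$, the integrand defining $\Delta_a$ is at most $\min\{1,w_y(x)/M\}+\min\{1,w_y(x')/M\}$.
For $a=1/3$, it is at most one, and it vanishes when both weights are at most $M$.
This proves \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
We have $1-\lambda_a\ge a/(1+C/h)$.
For a warm start, the inequality follows by summing a geometric series.

In general, let $g=\mathrm d\rho_0/\mathrm d\pi$ and $s=\rho_0(E_W)$.
If $s=1$, then $\mathcal T_W=H_\pi(\rho_0)$ and data processing suffices.
For $0<s<1$, put $\rho'=\rho_0(\cdot\mid E_W^c)$, which is $W/(1-s)$-warm.
Since $\log W\ge1$,
\[
(1-s)H_\pi(\rho')=\int_{E_W^c}\log g\dd\rho_0+(1-s)\log\frac1{1-s}\le H_\pi(\rho_0)-s\log W+s\le H_\pi(\rho_0).
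\]
Convexity and data processing give
\begin{equation}\label{eq:split}
H_\pi(\rho_k)\le(1-s)H_\pi(\rho'\K_M^k)+\mathcal T_W.
\end{equation}
Applying the warm case to $\rho'$ proves the inequality.
Also $\mathcal T_W=\int_{E_W}\log g\dd\rho_0+s\log(1/s)\to0$ as $W\to\infty$.

By data processing, $H_\pi(\rho_k)$ is nonincreasing.
By Lemma~\ref{lem:kernel}, $\K_M(x,E)>0$ for every $x$ whenever $\pi(E)>0$.
So (F5) applies, and $\rho'\K_M^k\to\pi$ in total variation.
The relative densities are uniformly bounded, so $H_\pi(\rho'\K_M^k)\to0$.
Now \eqref{eq:split} gives $\lim_kH_\pi(\rho_k)\le\mathcal T_W$ for all large $W$, and the limit is zero.
\end{proof}

\subsection{Analysis of the Monte Carlo Error}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Fix $y$ and let $\gamma_y=\N(y,hI_d)$.
We claim that
\begin{equation}\label{eq:iso}
\gamma_y(E)\le1/A\quad\Longrightarrow\quad\gamma_y(E)\le\frac2A\,\gamma_y(E^t).
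\end{equation}
We may assume $\gamma_y(E)=\Phi(z)>0$, where $z\le z_A\coloneqq\Phi^{-1}(1/A)$.
The Gaussian tail bound gives $\tau\coloneqq t/\sqrt h\ge\sqrt{2\log A}\ge-z_A$.
Since $\Phi$ is log-concave, the ratio $\Phi(z+\tau)/\Phi(z)$ is nonincreasing in $z$.
It is therefore at least $A\,\Phi(z_A+\tau)\ge A/2$, and (F1) gives \eqref{eq:iso}.

Let $\pi^*(x)=\sup_{\|z-x\|<t}\pi(z)$, which is lower semicontinuous.
For $s>0$, put $E_s=\{\pi>\max(s,A\pi^Y(y))\}$.
Since $\pi^Y(y)=\int\pi\dd\gamma_y$, Markov's inequality gives $\gamma_y(E_s)\le1/A$.
Moreover $E_s^t\subset\{\pi^*>s\}$.
By the layer-cake formula and \eqref{eq:iso},
\[
\int\pi\,\mathbf 1\{w_y>A\}\dd\gamma_y=\int_0^\infty\gamma_y(E_s)\dd s\le\frac2A\int_0^\infty\gamma_y(\pi^*>s)\dd s=\frac2A\int\pi^*\dd\gamma_y.
\]
Integrate over $y$ with respect to Lebesgue measure.
The left side becomes $\Prob(w>A)$ and the right side becomes $2\alpha_t(\pi)/A$.

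For the second claim, $\E\min\{w,M\}\le1+\int_1^M\Prob(w>A)\dd A\le1+2\alpha_t(\pi)\log M$, and $\alpha_t(\pi)\log M\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:b} and Lemma~\ref{lem:env}, $b_1\le b\coloneqq6\alpha\log M/M$.
If $b\le1$, then $\psi(b_1)\le\psi(b)\le2b\log M$.
If $b>1$, the same bound holds because $\psi(b_1)\le\psi(1)=2$.
Also $1+C/h\le3\kappa\log M$.
Corollary~\ref{cor:conv} with $a=1$ now gives the displayed inequality.

Choose $M\lesssim\alpha W\kappa\mathcal L^3/\varepsilon$ with $M/\log^3M\ge72\alpha W\kappa/\varepsilon$.
Then the second term is at most $\varepsilon/2$, and $\log M\lesssim\mathcal L$.
We have $H_\pi(\rho_0)\le\log W$ and $\lambda_1\le\exp(-1/(3\kappa\log M))$.
So the first term is at most $\varepsilon/2$ for $k=\lceil3\kappa\log M\cdot\log(2\varepsilon^{-1}\log W)\rceil\lesssim\kappa\mathcal L^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
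Smoothness gives $f(x-v)\le f(x)-\langle v,\nabla f(x)\rangle+L\|v\|^2/2$.
Exponentiating and integrating, we get the standard bound
\begin{equation}\label{eq:subg}
\E_\pi e^{\langle v,\nabla f\rangle}\le e^{L\|v\|^2/2}.
\end{equation}
Let $\xi\sim\N(0,I_d)$ be independent of $X$, and note that $\E e^{\|\xi\|^2/(4d)}=(1-\frac1{2d})^{-d/2}\le\sqrt2$.
Averaging \eqref{eq:subg} over $v=t\xi$ gives $\E_\pi e^{t^2\|\nabla f\|^2/2}\le\sqrt2$.
Therefore
\[
\alpha_t(\pi)\le\E_\pi e^{t\|\nabla f\|+Lt^2/2}\le e^{3/4}\,\E_\pi e^{t^2\|\nabla f\|^2/2}\le4.
\]

For the second claim, Jensen's inequality gives $\pi^Y(y)^{-q}\le\int\pi^{-q}\dd\gamma_y$.
Using smoothness and then \eqref{eq:subg},
\[
\E w^q\le\E e^{q(f(X+\sqrt{2h}\,\xi)-f(X))}\le\E e^{(q^2+q)Lh\|\xi\|^2}\le\E e^{\|\xi\|^2/(4d)}\le\sqrt2.
\]
Markov's inequality and \eqref{eq:b} finish the proof.
\end{proof}

\subsection{Lower Bound on the Number of Rounds}\label{app:rounds}

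We prove Theorem~\ref{thm:rounds}.
The target is a network of tubes along two expanders, joined by rare edges that look like all the others.

\paragraph{Parameters.}
We may assume $R\le\kappa$.
Let $c_1,c_2\ge1$ be large absolute constants.
Put $Q=\lceil5\kappa M\rceil$, and let $n$ be the least power of two with $n\ge c_1Q^2$.
Set
\[
\ell=2\log_2n,\qquad m=2\ell+1\lesssim\log(\kappa M),\qquad p=c_2m^6/\kappa.
\]
It suffices to show that $p(R+1)>1/400$.
Suppose that this fails, so that in particular $p<1$.

\paragraph{The graph.}
Take independent uniform permutations $\sigma_1,\sigma_2,\sigma_3$ of $[n]$, and independent signs $\epsilon_v$, $v\in[n]$, with $\Prob(\epsilon_v=-1)=p$.
The vertex set is $V=V_+\cup V_-$, where $V_\pm=[n]\times\{\pm1\}$.
The vertex $(v,s)$ has \emph{base} $v$.
Its outgoing edges of colors $1$, $2$ and $3$ lead to
\[
(\sigma_1v,s),\qquad(\sigma_2v,s),\qquad(\sigma_3v,\epsilon_vs).
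\]
Each vertex also has one incoming edge of each color.
An independent uniform injection $V\to\{0,1\}^\ell$ gives every vertex a \emph{name}, and we identify vertices with their names.

Call the graph \emph{good} if the inequality in (F4) holds and at least $pn/2$ signs are negative.
Since $pn\ge c_1$, Chebyshev's inequality and (F4) show that it is good with probability at least $1/2$ when $c_1$ is large.

Fix a good graph and a function $G:V\to\R$ with means $G_\pm$ on $V_\pm$.
Let $\mathcal D=\sum_{u\to u'}(G(u)-G(u'))^2$.
By (F4), $\sum_\pm\sum_{u\in V_\pm}(G(u)-G_\pm)^2\le2\mathcal D$.
There are at least $pn/2$ vertex-disjoint edges $u\to u'$ from $V_+$ to $V_-$.
For each of them,
\[
(G_+-G_-)^2\le3\bigl[(G_+-G(u))^2+(G(u)-G(u'))^2+(G(u')-G_-)^2\bigr].
\]
Summing gives $\frac{pn}2(G_+-G_-)^2\le9\mathcal D$.
Hence
\begin{equation}\label{eq:graphPI}
\sum_{u\in V}(G(u)-G_+)^2\lesssim\mathcal D/p.
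\end{equation}

\paragraph{The body.}
Write $\R^m=\R^\ell\times\R^\ell\times\R$ and $\square=[-\frac14,\frac14]^m$.
To each edge $u\to u'$ attach two convex tubes, each a segment plus a cube:
\[
\bigl[(u,u,0),(u,u',\ell)\bigr]+\square\quad\text{(owned by $u$)},\qquad
\bigl[(u,u',\ell),(u',u',0)\bigr]+\square\quad\text{(owned by $u'$)}.
\]
Let $\X$ be the union of these $12n$ tubes, and let $\pi$ be uniform on $\X$, with $f=0$ on $\X$.

For a point in a tube of the first kind, rounding the first block of coordinates to $\{0,1\}^\ell$ gives the owner.
For the second kind, rounding the second block does.
So every point of $\R^m$ determines two names, and these include the owners of all tubes that contain it.
In particular, a point lies in at most six tubes.

Each segment has $\ell_1$-length $r\in[\ell,2\ell]$, and its tube has volume $2^{-m}(1+2r)$.
This volume lies in $[v_0,2v_0]$, where $v_0=m2^{-m}$.
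Each tube has diameter at most $m$ and contains a ball of radius $1/4$.
By convexity, its $s$-neighborhood lies in a dilate of the tube by the factor $1+4s$.
Therefore
\begin{equation}\label{eq:growth}
\vol(\X_s)\le6(1+4s)^m\vol(\X)\qquad\text{for all }s>0.
\end{equation}
With $t=1/(4m)$, this gives $\alpha_t(\pi)\le6e<17$.

\paragraph{The log-Sobolev constant.}
Assume that the graph is good, and let $\tilde\pi$ be the equal mixture of the uniform laws on the tubes.
For smooth $g$ and a tube $T$, write $\E_T$ for the average over $T$, and let $e_T=\E_T\|\nabla g\|^2$.
By (F3), $\Var_T(g)\lesssim m^2e_T$.
Each of the two end cubes of $T$ fills at least a fraction $1/(2m)$ of it.
So the mean of $g$ on an end cube differs from $\E_Tg$ by at most $\sqrt{2m\Var_T(g)}$.

Let $G(u)$ be the mean of $g$ on $(u,u,0)+\square$.
If $u$ owns $T$, then $\E_T(g-G(u))^2\lesssim m^3e_T$.
The two tubes $T,T'$ of an edge $u\to u'$ share an end cube, so $(G(u)-G(u'))^2\lesssim m^3(e_T+e_{T'})$.
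Together with \eqref{eq:graphPI}, this yields
\[
\sum_T\E_T(g-G_+)^2\lesssim\frac{m^3}p\sum_Te_T.
\]
Thus $\tilde\pi$ has Poincar\'e constant $O(m^3/p)$.
By Lemma~\ref{lem:mix}, it has LSI constant $O(m^4/p)$.
Its density varies on $\X$ by a factor of at most $12$, so by (F2) $\pi$ has LSI constant $C\lesssim m^4/p$.
Hence $C/t^2\lesssim\kappa/c_2$, and $\pi\in\mathcal F(\kappa,17)$ when $c_2$ is large.

\paragraph{The start.}
For $u\in V$, let $T_u$ be the tube that $u$ owns on its outgoing edge of color $1$.
These tubes are pairwise disjoint.
To draw from $\rho_0$, choose a uniform \emph{root} $u\in V_+$ and then a uniform point of $T_u$.
The density of $\rho_0$ is at most $1/(nv_0)$ and $\vol(\X)\le24nv_0$, so $\rho_0$ is $24$-warm.
Likewise, the set $\X_-=\bigcup_{u\in V_-}T_u$ has $\pi(\X_-)\ge1/24$.

\paragraph{The algorithm rarely reaches $\X_-$.}
We now average over the random graph, without conditioning on its being good.
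A \emph{neighbor query} takes a string in $\{0,1\}^\ell$.
It returns the six neighbors with their colors and directions if the string is a name, and it returns $\bot$ otherwise.
Two simultaneous neighbor queries answer one membership query.
We simulate the algorithm from the names of the $M$ roots.
In round $0$ we query the roots, which lets us generate the initial draws.
Rounds $1,\dots,R$ are those of the algorithm.
In round $R+1$ we query the two strings determined by the output.
This uses at most $M+2MR+2\le Q$ neighbor queries and discovers at most $7Q$ vertices.

Reveal the permutations, signs and names only when they are needed.
Within each round, first answer the strings that have not been seen before.
Call it an \emph{accident} if such a string is a name.
Also call it an accident if a new root, or the far end of a newly revealed edge, has the base of a vertex that was already discovered.
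Before the first accident, an unseen string is a name with conditional probability at most $2n/(n^2-8Q)$.
Each newly revealed base is uniform over at least $n-6Q$ values.
For large $c_1$, the probability of an accident is therefore at most
\[
\frac{2nQ}{n^2-8Q}+\frac{49Q^2}{n-6Q}\le\frac1{400}.
\]

Until the first accident, the discovered vertices have distinct bases and form a forest.
Each new edge of color $3$ has a sign that has not been revealed.
Each new vertex receives a uniform unseen name, whatever the signs are.
So until the first accident, the simulation can be coupled with an ideal experiment in which:
\begin{itemize}
\item every unseen string is answered by $\bot$;
\item every new root and every new edge gives a new vertex with a uniform unseen name;
\item the edges of color $3$ carry independent signs, which are independent of the whole transcript.
\end{itemize}

Suppose that there is no accident and that the output lies in $\X_-$.
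Then one of its two strings is a vertex of $V_-$ that was discovered by the end of round $R$.
The forest path from a root to this vertex has at most $R+1$ edges, and one of them has a negative sign.
In the ideal experiment, the two paths in question are determined by the transcript.
This event therefore has probability at most $2p(R+1)\le2/400$.

In total, the output lies in $\X_-$ with probability at most $3/400$.
Since the graph is good with probability at least $1/2$, there is a good instance for which this probability is at most $6/400$.
On that instance the total variation error is at least $1/24-6/400>1/40$.
This contradiction proves Theorem~\ref{thm:rounds}.\qed

\subsection{Lower Bound on the Number of Evaluations}

We prove Theorem~\ref{thm:work}.
Most of the mass sits in a small hidden box.
It is connected to a flat background through thin slabs, which carry enough mass for an LSI but are hard to hit.

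\paragraph{The density.}
Let $c_0\ge1$ be a large absolute constant, and let $j_0\ge0$ be the largest integer with $2^{j_0}\le\kappa/(c_0\mathcal L^5)$.
Put
\[
\mu=\frac{8\varepsilon}W\le\frac13,\qquad\zeta=\mu2^{-j_0},\qquad S=\lfloor\alpha/\zeta\rfloor,\qquad n=j_0+\lceil\log_2S\rceil,\qquad d=n+1.
\]
Since $2^{j_0}\le\kappa$, both $d$ and $\log(1/\zeta)$ are $O(\mathcal L)$, with constants independent of $c_0$.

Choose $I_0$ uniformly among the intervals $[i/S,(i+1)/S)$, $0\le i<S$.
Independently, choose each of $I_1,\dots,I_n$ uniformly from $[0,\frac12)$ and $[\frac12,1)$.
For $0\le j\le n$, define the boxes
\[
D_j=[0,1)\times I_1\times\dots\times I_j\times[0,1)^{n-j},\qquad
B_j=I_0\times I_1\times\dots\times I_j\times[0,1)^{n-j}.
\]
Writing $U(B)$ for the uniform density on $B$, set
\[
\pi=\mu\,U(D_0)+\frac{\zeta}{n-j_0+1}\sum_{j=j_0}^nU(B_j)+(1-\mu-\zeta)\,U(D_n).
\]
The last weight is at least $1/3$.

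\paragraph{The envelope mass.}
Let $t=1/(4d)$.
A box with sides $s_i$ has envelope mass at most $\prod_i(1+2t/s_i)$.
This is at most $e$ for $D_j$, and at most $e(1+S/4)$ for $B_j$.
Hence $\alpha_t(\pi)\le e+e\zeta S/4\le e+e\alpha/4\le\alpha$, because $\alpha\ge9$.

\paragraph{The log-Sobolev constant.}
By (F2) and (F3), every box above has LSI and Poincar\'e constants at most one.
For smooth $g$, let $g_B$ and $e_B$ be the averages of $g$ and $\|\nabla g\|^2$ over a box $B$, and let $\mathcal E=\E_\pi\|\nabla g\|^2$.
The weights of the mixture give
\[
e_{D_{j_0}}\le2^{j_0}e_{D_0}\le\mathcal E/\zeta,\qquad\sum_{j=j_0}^ne_{B_j}\le d\,\mathcal E/\zeta,\qquad e_{D_n}\le3\mathcal E\le\mathcal E/\zeta.
\]
We compare means along the chain $D_0,D_{j_0},B_{j_0},B_{j_0+1},\dots,B_n,D_n$.
The inclusions $D_{j_0}\subset D_0$ and $B_{j+1}\subset B_j$, with the Poincar\'e inequality on the larger box, give
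\[
(g_{D_0}-g_{D_{j_0}})^2\le2^{j_0}e_{D_0},\qquad(g_{B_j}-g_{B_{j+1}})^2\le2e_{B_j}.
\]
Next, let $F(s)$ be the average of $g$ over the section of $D_j$ with first coordinate $s$.
Both $g_{D_j}$ and $g_{B_j}$ are averages of $F$.
So, however thin the slab is,
\[
(g_{D_j}-g_{B_j})^2\le\int_0^1F'(s)^2\dd s\le e_{D_j}.
\]

The chain has $O(d)$ steps, and the squares of the steps sum to $O(d\,\mathcal E/\zeta)$.
By Cauchy--Schwarz, $(g_B-g_{D_n})^2\lesssim d^2\mathcal E/\zeta$ for each box $B$ in the chain.
The components other than $U(D_n)$ have total weight at most $2\mu$, so
\[
\Var_\pi(g)\le\E_\pi(g-g_{D_n})^2\lesssim\mathcal E+\mu d^2\mathcal E/\zeta\lesssim d^22^{j_0}\mathcal E.
\]
Every weight is at least $\zeta/d$, so Lemma~\ref{lem:mix} gives an LSI with $C\lesssim\mathcal L^32^{j_0}$.
Thus $C/t^2\lesssim\mathcal L^52^{j_0}\le\kappa/c_0$, and $\pi\in\mathcal F(\kappa,\alpha)$ when $c_0$ is large.

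\paragraph{The algorithm misses the hidden set.}
Take $\rho_0=8\varepsilon\,U(D_0)+(1-8\varepsilon)U(D_n)$, which is $W$-warm.
Let $\Sigma=B_{j_0}\cup D_n$.
Outside $\Sigma$, the density $\pi$ equals $\mu\mathbf 1_{D_0}$, which does not depend on the intervals.
Any fixed point lies in $\Sigma$ with probability at most $2^{-j_0}/S+2^{-n}\le2^{1-j_0}/S$.

Suppose that $Q+1\le2^{j_0}S/6$.
Run the algorithm from a draw of $U(D_0)$, answer its queries by $-\log(\mu\mathbf 1_{D_0})$, and stop it after $Q$ queries.
The queries and the output of this run are independent of the intervals.
They all avoid $\Sigma$ with probability at least $2/3$, and in that case the run agrees with the true run on $f=-\log\pi$.
So for some choice of the intervals, the output law $\rho$ from the start $\rho_0$ satisfies
\[
r\coloneqq\rho(\Sigma^c)\ge\frac{16\varepsilon}3,\qquad\text{whereas}\qquad r'\coloneqq\pi(\Sigma^c)\le\mu\le\frac{8\varepsilon}3.
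\]
By data processing, $H_\pi(\rho)\ge r\log(r/r')-r+r'$.
For $r\ge r'$, the right side increases in $r$ and decreases in $r'$.
Hence $H_\pi(\rho)\ge\frac{8\varepsilon}3(2\log2-1)>\varepsilon$, which is a contradiction.
We conclude that
\[
Q+1>\frac{2^{j_0}S}6\ge\frac{\alpha4^{j_0}}{12\mu}\gtrsim\frac{\alpha W\kappa^2}{\varepsilon\mathcal L^{10}}.
\]
For $\varepsilon=1/8$, the start is the fixed law $U(D_0)$, so further draws carry no information.\qed

\subsection{Proof of Corollary~\ref{cor:sets}}

For (i) and (ii), take $t=1/(\beta_0d)$, so that $\alpha_t(\pi)\le e\alpha_0$, and take $h=t^2/(2\log M)$.
For $x\in\X$ we have $w_y(x)=1/\gamma_y(\X)$.
This is the expected number of draws from $\gamma_y=\N(y,hI_d)$ needed to hit $\X$.
Suppose that we stop drawing at the first hit or after $M$ trials.
If the law of the current point is at most $W\pi$, then by Lemma~\ref{lem:env} the expected number of trials is at most
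\begin{equation}\label{eq:trials}
W\,\E\min\{w,M\}\le3eW\alpha_0\log M.
\end{equation}

\emph{Part (i).}
The number of rounds follows from Theorem~\ref{thm:upper} with $\kappa=C\beta_0^2d^2$.
Algorithm~\ref{alg} selects uniformly among the candidates that lie in $\X$.
Equivalently, it may inspect the $M+1$ candidates in a uniformly random order and return the first one in $\X$.
The point $z_0$ needs no query, so \eqref{eq:trials} bounds the expected cost of each iteration.

\emph{Part (ii).}
Run In-and-Out with threshold $M$.
On the event of no earlier failure, the law of its iterate is dominated by that of the ideal chain, and hence by $W\pi$.
So \eqref{eq:trials} bounds the expected cost of each iteration.
The probability of failing in a given iteration is at most
\[
W\,\E(1-1/w)^M\le W\,\E\min\{1,w/M\}\le\frac{3eW\alpha_0\log M}M.
\]
Lemma~5 of \citet{VW26} applies to every $h>0$.
For a $W$-warm start, it gives an integer $k_0\le\lceil q\log W/\log(1+h/C_P)\rceil$ with the following property.
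If $k\ge k_0$ iterations succeed with probability at least $1-\eta\ge1/2$, then the output conditioned on success has order-$q$ R\'enyi divergence at most
\[
(1+h/C_P)^{-(k-k_0)/q}+4\eta.
\]
The first term is at most $\varepsilon/2$ for some $k\lesssim qC_P\beta_0^2d^2\log M\cdot\log(2W/\varepsilon)$.
We can then choose $M=\tilde O(qW\alpha_0C_P\beta_0^2d^2/\varepsilon)$ so that $3ekW\alpha_0\log M/M\le\varepsilon/8$.
Multiplying \eqref{eq:trials} by $k$ proves the claim.

\emph{Part (iii).}
Use the bodies $\X\subset\R^m$ of Appendix~\ref{app:rounds} with $\kappa=C\beta_0^2d^2/4$.
They have LSI constant at most $\kappa/(16m^2)$, and the assumption on $d$ gives $m\le d$.
Put
\[
\X'=r\X\times[0,4/\beta_0]^{d-m},\qquad r=\frac{8m}{\beta_0d}.
\]
By (F2) and (F3), the uniform law on $\X'$ has LSI constant at most $\max\{r^2\kappa/(16m^2),16/\beta_0^2\}=C$.
By \eqref{eq:growth} and the inequality of arithmetic and geometric means,
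\[
\frac{\vol(\X'_s)}{\vol(\X')}\le6\Bigl(1+\frac{\beta_0ds}{2m}\Bigr)^m\Bigl(1+\frac{\beta_0s}2\Bigr)^{d-m}\le6(1+\beta_0s)^d.
\]
Scale the start by $r$ and extend it by the uniform law on the cube, which keeps it $24$-warm.
An algorithm for $\X'$ then gives one for $\X$ with the same rounds and width and no larger error.
The argument of Appendix~\ref{app:rounds} completes the proof.\qed

\end{document}
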